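# Sharp Same-Data Guarantees for Distribution Fusion Multi-View Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution fusion multi-view clustering (DiFuMVC) represents the components of each view by kernel mean embeddings (KMEs), fuses them into a point–distribution graph, and clusters that graph spectrally. Its existing guarantee requires an independently fixed component rule and a fresh bank of random partitions. The algorithm has neither. We remove both requirements and determine the error rate. Consider $n$ i.i.d. objects without distance ties and $R$ isolation partitions with $\psi$ references each. For well-conditioned graphs and fixed numbers of views and clusters, the fused graph, its spectral subspace and the row-normalized embedding lie within
$$O\big(R^{-1/2}+(\psi/n)^{1/2}\big)$$
of their population counterparts for a mixture decomposition of the data distribution. This holds simultaneously for every outcome of component discovery. It does not depend on dimension and has no logarithmic factor in $n$, $\psi$ or $R$. We prove a matching lower bound for the graph and its spectral operator, and we carry the upper bound to the final labels. The main tool is an exact decoupling identity for isolation cells.

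## 1 Introduction

DiFuMVC (Anonymous, 2026) clusters $n$ objects observed in $V$ views in three stages. *Representation* discovers components and embeds them with an isolation kernel. *Fusion* compares every object with every component. *Clustering* applies transfer cut (Li et al., 2012) and $k$-means. One sample supplies the references, the components and the queries, and one bank of partitions serves both discovery and fusion.

The main guarantee of that paper, its Theorem 4 with Corollary 4, assumes these dependencies away and leaves the actual procedure open. It also loses two large factors. First, affinities have order $1/\psi$, so its additive edge errors are multiplied by $\psi$ on normalization. Second, its spectral step loses $\sqrt n$. As a result, its bound on the distance between two positive-semidefinite contractions is at least $8$ whenever components have at most $n$ members (Proposition 3). This raises a question: *how accurate is distribution fusion when all stages share their data and their randomness?*

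We answer it stage by stage. **(I) Representation.** Every partition of the sample has KMEs close to those of a mixture decomposition of the population. **(II) Fusion.** The isolation kernel concentrates in cut norm at its natural scale $1/\psi$, which controls all partitions at once. **(III) Clustering.** Transfer cut is Lipschitz in the mean row error, with no factor of $n$.

The contributions are:

- a relative cut-norm bound for the cross-view isolation kernel that is free of dimension and of logarithms in $n,\psi,R$ (Theorem 1);
- a same-data, same-bank guarantee for the whole pipeline, whose conditioning constants can be computed from the run (Theorem 2 and Corollary 2);
- a lower bound showing that both terms of the rate are necessary, even for a fixed component rule (Theorem 3).

## 2 Related Work

We group earlier work by the object it controls.

**Distributional clustering.** The closest result is that of Anonymous (2026), compared in Table 1. K. Zhang et al. (2026) split the Gaussian-kernel KME error of a cluster core into truncation, estimation and core-selection terms, and deduce label recovery under a margin condition. Their kernel is fixed, and there is no fusion or spectral stage.

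**Random partition kernels.** Isolation kernels are due to Ting et al. (2018), and the hypersphere version studied here appears in Ting et al. (2020). Z. Zhang et al. (2026) discuss the variance of single kernel entries. Wu et al. (2018) bound the spectral clustering objective for random binning. Matrix concentration gives operator-norm bounds for random features, with a logarithm of the size or intrinsic dimension (Lopez-Paz et al., 2014; Tropp, 2015). For general random partitions a logarithm is unavoidable even in cut norm (Section 4).

**Proof techniques.** Combining cut-norm concentration with Grothendieck's inequality follows Guédon & Vershynin (2016). Random selectors are a classical decoupling device (de la Peña & Giné, 1999). Our Stage-I argument is a quantitative form of the support-function proof of the law of large numbers for random convex sets and zonoids (Artstein & Vitale, 1975; Koshevoy & Mosler, 1998). The $k$-means step is standard (Lei & Rinaldo, 2015). The ingredient we believe to be new is the signed decoupling of isolation cells in Appendix D.

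**Table 1:** Guarantees for fixed $k$, $V$ and confidence, balanced components, affinities of order $1/\psi$, a negligible regularizer and well-conditioned graphs.

| Criterion | Anonymous (2026) | This paper |
|---|---|---|
| Components | independently fixed rule | arbitrary |
| Reference bank | fresh | reused |
| Limiting kernel | conditional on the reference pool | population |
| Mean block-row error | $\psi\sqrt{\log n/R}+\psi/\sqrt n$ | $1/\sqrt R+\sqrt{\psi/n}$ |
| Spectral operator bound | at least $8$ | $1/\sqrt R+\sqrt{\psi/n}$ |
| Final labels | not covered | covered |
| Lower bound | none | matching |

## 3 Distribution Fusion without Sample Splitting

### 3.1 Problem setting

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space. Each object carries all its views, which may be arbitrarily dependent. View $v$ has a measurable symmetric dissimilarity $d_v\ge0$ with $d_v(x,x)=0$. Our only geometric assumption is the absence of ties: **for every $x$ and $v$, the law of $d_v(x,X_1)$ has no atom.**

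Let $2\le\psi\le n-2$. The bank $I_1,\dots,I_R$ consists of independent uniform $\psi$-subsets of $[n]$, drawn independently of the data. Put
$$\theta=\sqrt{1/R+\psi/n}.$$
The letter $C$ denotes absolute constants. An unmarked norm is a Euclidean, Hilbert or operator norm.

An object activates its nearest reference if it lies within that reference's nearest-reference radius. Equivalently, almost surely, $x$ activates $z$ in view $v$ when no other reference lies in
$$N_v(x,z)=\{w:\ d_v(w,x)<d_v(x,z)\ \text{ or }\ d_v(w,z)<d_v(x,z)\}.$$
The algorithm's kernel matrix for source view $p$ and target view $q$ is therefore
$$\widehat K^{pq}_{il}=\frac1R\sum_{r=1}^R\sum_{j\in I_r}\ \prod_{w\in I_r\setminus\{j\}}\mathbb I\big[X_w\notin N_p(X_i,X_j)\cup N_q(X_l,X_j)\big].\tag{1}$$

Let $\phi_v(x)\in\mathcal H=L^2(P^\psi;\mathbb R^\psi)$ be the activation vector of $x$, viewed as a function of $\psi$ references drawn from $P$. Then $\|\phi_v(x)\|\le1$. The population kernel is
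$$\kappa^{pq}(x,y)=\langle\phi_p(x),\phi_q(y)\rangle=\psi\int(1-t(x,y,z))^{\psi-1}\,dP(z),$$
where $t(x,y,z)=P(N_p(x,z)\cup N_q(y,z))$. Write $K^{pq}_{il}=\kappa^{pq}(X_i,X_l)$.

In each view $q$, Stage I partitions $[n]$ into nonempty sets $C_{qc}$, $c\le k_q\le k$. Let $\pi_*=\min_{q,c}|C_{qc}|/n$.

A *rule* for view $q$ is a measurable map $g_q$ into the probability simplex of $\mathbb R^{k_q}$, with masses $\pi_{qc}=\int g_{qc}\,dP>0$. It defines a mixture decomposition $P=\sum_c\pi_{qc}P_{qc}$, where $dP_{qc}=g_{qc}\,dP/\pi_{qc}$. The computed and population affinity rows are
$$\widehat S^{pq}_i=\Big(\frac1{|C_{qc}|}\sum_{l\in C_{qc}}\widehat K^{pq}_{il}\Big)_c,\qquad S^{pq}_i=\Big(\int\kappa^{pq}(X_i,y)\,dP_{qc}(y)\Big)_c.$$

We use the default equal view weights. Fix $\epsilon\ge0$ and let $\mathsf n(u)=u/(\|u\|+\epsilon)$, with $\mathsf n(0)=0$. Concatenating the normalized rows over $(p,q)$ gives the fused graphs $\widehat B,B\in\mathbb R_+^{n\times M}$. Their mean block-row error is
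$$\eta=\frac1{nV^2}\sum_{i,p,q}\big\|\mathsf n(\widehat S^{pq}_i)-\mathsf n(S^{pq}_i)\big\|.$$

### 3.2 Stage I: Distributional representation

We first identify the scale of the affinities.

**Lemma 1 (Affinity scale).** *Let $Y,Z$ be independent with law $P$. For all $x,y$ and $b\ge0$,*
$$\mathbb E(1-t(x,y,Z))^b\le\frac1{b+1},\qquad \mathbb E(1-t(x,Y,Z))^b\le\frac2{(b+1)(b+2)}.$$
*In particular, $\int\kappa^{pq}(x,\cdot)\,dP\le2/\psi$. If, within each view, the masses of open balls of equal radius differ by a factor of at most $H$, then also $\int\kappa^{pq}(x,\cdot)\,dP\ge(1+H)^{-2}/(\psi+1)$.*

*Proof.* Put $\tau=P\{w:d_p(w,x)<d_p(Z,x)\}$ and $\tau'=P\{w:d_q(w,Z)<d_q(Y,Z)\}$. The variable $\tau$ is a function of $Z$ and is uniform on $[0,1]$. The variable $\tau'$ is uniform given $Z$. Hence they are independent.

The upper bounds follow from $t(x,y,Z)\ge\tau$ and $t(x,Y,Z)\ge\max(\tau,\tau')$. For the lower bound, use $t(x,Y,Z)\le(1+H)(\tau+\tau')$ and $\int_0^1u(1-u)^{\psi-1}du=1/(\psi(\psi+1))$. □

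Let $\widetilde\phi_q=(\phi_q,1)\in\mathcal H\oplus\mathbb R$. We measure the joint error of the component embeddings and masses by
$$\Delta_q^2=\sum_c\Big\|\frac1n\sum_{l\in C_{qc}}\widetilde\phi_q(X_l)-\int g_{qc}\widetilde\phi_q\,dP\Big\|^2.$$
We treat three settings, each with a complexity $\nu$.

- **(a) Fixed rule, $\nu=1$.** The components are induced by a fixed partition of the object space, and $g_q$ consists of its indicators.
- **(b) Learned rule, $\nu=kd_0$.** As in (a), but the parts are chosen, using the data and the bank, from a fixed countable class of VC dimension $d_0\ge1$.
- **(c) Arbitrary components, $\nu=k$.** The components are any partition of $[n]$, and $g_q$ is supplied by the next proposition.

Setting (c) includes the threshold-and-assign procedure of DiFuMVC with any threshold, even one tuned on the same data.

**Proposition 1 (Same-data KME concentration).** *Fix $q$ and one of the three settings. With probability at least $1-\delta$,*
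$$\Delta_q\le C\sqrt{\nu\log(e/\delta)/n}$$
*for all admissible components simultaneously. In setting (c), this means that every partition of $[n]$ into at most $k$ parts has a rule $g_q$ satisfying the bound.*

Appendix C gives the proof.

### 3.3 Stage II: Distribution fusion

For an $n\times n$ matrix, define $\|E\|_\square=n^{-2}\max_{f,h\in[-1,1]^n}f^\top Eh$. This is within a factor of four of the usual cut norm.

**Theorem 1 (Relative cut-norm concentration).** *For each $p,q$, with probability at least $1-\delta$,*
$$\psi\,\|\widehat K^{pq}-K^{pq}\|_\square\le C\,\theta\log^{5/2}(e/\delta).$$

The proof is in Appendix D. The difficulty is that one reference can change every cell of its partition. We write (1) as an average of signed matrices in which a random ninth of the objects act only as cell centers and affect no other cell. These centers are conditionally independent, so a Gaussian comparison applies.

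**Corollary 1 (Reusing the bank).** *Let $\widetilde S^{pq}_i$ be $\widehat S_i^{pq}$ with $K^{pq}$ in place of $\widehat K^{pq}$. For every choice of components,*
$$\frac1n\sum_i\|\widehat S^{pq}_i-\widetilde S^{pq}_i\|\le\frac2{\pi_*}\|\widehat K^{pq}-K^{pq}\|_\square.$$

*Proof.* For $l\in C_{qc}$, let $v_l$ be the $c$th coordinate vector multiplied by $n/|C_{qc}|$. Then $\|v_l\|\le1/\pi_*$. For suitable unit vectors $u_i$, the left side equals $n^{-2}\sum_{i,l}(\widehat K^{pq}-K^{pq})_{il}\langle u_i,v_l\rangle$. Apply Grothendieck's inequality (Appendix B). □

### 3.4 Stage III: Distribution-driven clustering

For a nonnegative matrix $B$ with rows $b_i$, let $D$ be the diagonal matrix of its column means, assumed positive. The transfer-cut operator is
$$T(B)=D^{-1/2}WD^{-1/2},\qquad W=\frac1n\sum_{i:\,b_i\ne0}\frac{b_ib_i^\top}{\|b_i\|_1}.$$
It satisfies $0\preceq T(B)\preceq I$ and fixes $D^{1/2}\mathbf 1$ (Anonymous, 2026, Proposition 5).

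Let $\Pi(B)$ project onto its top $k$ eigenvectors. Let $e_i(B)$ be the unit vector along $\Pi(B)D^{-1/2}b_i$, or zero if that vector vanishes. Up to a linear isometry, the $e_i(B)$ are the normalized rows passed to $k$-means.

**Proposition 2 (Transfer-cut stability).** *Let $B^0,B^1$ be $\widehat B,B$ in either order. Let $d_*>0$ be the smallest column mean of $B^0$, and suppose that $\xi:=V^2\sqrt k\,\eta/d_*\le1/2$. Then*
$$\|T(B^1)-T(B^0)\|\le6\xi.\tag{2}$$
*If $\gamma=\lambda_k(T(B^0))-\lambda_{k+1}(T(B^0))>0$, then*
$$\|\Pi(B^1)-\Pi(B^0)\|\le12\xi/\gamma.\tag{3}$$
*If, in addition, every row sum of $B^0$ is at least $1/2$, then*
$$\zeta:=\frac1n\sum_i\|e_i(B^1)-e_i(B^0)\|\le\frac{32Vk^{1/4}}{\gamma\sqrt{d_*}}\,\xi.\tag{4}$$

Appendix E gives the proof. The row condition holds as soon as each object has one nonzero raw block of norm at least $\epsilon$.

### 3.5 Guarantees across the three stages

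For $a>0$, let $\omega_a$ be the fraction of triples $(i,p,q)$ that are *weak*, in the sense that
$$\max\big(\|\widehat S_i^{pq}\|,\|S_i^{pq}\|\big)+\epsilon<\frac a{\psi\pi_*}.$$

**Theorem 2 (Joint same-data, same-bank concentration).** *In each of the settings (a)–(c), with probability at least $1-\delta$, simultaneously for all admissible components and all $a>0$,*
$$\eta\le\bar\eta:=2\omega_a+C\log^{5/2}\!\Big(\frac{eV}\delta\Big)\left[\frac1a\sqrt{\frac1R+\frac{\nu\psi}n}+\frac1{\pi_*}\sqrt{\frac\nu n}\right].\tag{5}$$
*On the same event, Proposition 2 applies with $\bar\eta$ in place of $\eta$. In particular, if $V^2\sqrt k\,\bar\eta\le d_*/2$ and $\gamma>0$, then*
$$\|T(\widehat B)-T(B)\|\le\frac{6V^2\sqrt k}{d_*}\,\bar\eta,\qquad\|\Pi(\widehat B)-\Pi(B)\|\le\frac{12V^2\sqrt k}{d_*\gamma}\,\bar\eta.$$

*Proof.* Fix $p,q$ and suppress them where possible. Put $\widehat\pi_c=|C_{qc}|/n$ and $S'_{ic}=\pi_{qc}S_{ic}/\widehat\pi_c$. Since $|\widehat\pi_c-\pi_{qc}|\le\Delta_q$,
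$$\|S_i'-S_i\|\le\Delta_q\|S_i\|/\pi_*.$$

Next, $\widetilde S_{ic}-S'_{ic}=\langle\phi_p(X_i),z_c\rangle/\widehat\pi_c$, where $z_c$ is the $\mathcal H$-part of the $c$th vector in the definition of $\Delta_q$. Let $\bar\kappa_p=n^{-2}\sum_{i,l}K^{pp}_{il}$. For any unit vectors $f_i\in\mathbb R^{k_q}$, Cauchy–Schwarz and $K^{pp}_{il}\ge0$ give
$$\frac1n\sum_{i,c}f_{ic}\langle\phi_p(X_i),z_c\rangle\le\Big(\frac1{n^2}\sum_{i,l}\langle f_i,f_l\rangle K^{pp}_{il}\Big)^{1/2}\Delta_q\le\sqrt{\bar\kappa_p}\,\Delta_q.$$
Hence $n^{-1}\sum_i\|\widetilde S_i-S_i'\|\le\sqrt{\bar\kappa_p}\,\Delta_q/\pi_*$. This step needs no independence between queries and components.

Normalization satisfies
$$\|\mathsf n(u)-\mathsf n(u')\|\le\frac{2\|u-u'\|}{\max(\|u\|,\|u'\|)+\epsilon}.$$
Apply this to the triples that are not weak, and bound the error of each weak triple by $2$. With Corollary 1, we obtain the deterministic inequality
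$$\eta\le2\omega_a+\max_{p,q}\Big[\frac{4\psi}a\|\widehat K^{pq}-K^{pq}\|_\square+\frac{2\psi}a\sqrt{\bar\kappa_p}\,\Delta_q+\frac{2\Delta_q}{\pi_*}\Big].\tag{6}$$

Given $X_i$, the entries $K^{pp}_{il}$ with $l\ne i$ are independent, lie in $[0,1]$, and have mean at most $2/\psi$ by Lemma 1. Fact (F1) of Appendix B gives $\|\psi\bar\kappa_p\|_{L^s}\le3+s$ for integers $s\ge1$. Thus $\psi\bar\kappa_p\le C\log(e/\delta)$ with probability at least $1-\delta$.

Insert this bound, Theorem 1 and Proposition 1 into (6). A union bound over the $V^2+2V$ events proves (5). □

The quantities $\pi_*$, $d_*$, $\gamma$ and an upper bound on $\omega_a$ can all be read from the computed affinities. Alternatively, under the ball condition of Lemma 1, every rule has $\omega_a=0$ at $a=2\pi_*/(3(1+H)^2)$, because $\|S_i^{pq}\|\ge\sum_c\pi_{qc}S^{pq}_{ic}$. This covers views on spheres or flat tori of any dimension whose densities vary by a factor of at most $H$.

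For fixed conditioning, $k$, $V$ and $\delta$, and with no weak triples, accuracy $\varepsilon$ therefore needs only $R=O(\varepsilon^{-2})$ partitions and $n=O(\psi\varepsilon^{-2})$ objects.

**Corollary 2 (Final labels).** *Let $y^*\in[k]^n$ be a labeling. Suppose that points $m_1,\dots,m_k$ at mutual distance at least $1$ satisfy $n^{-1}\sum_i\|e_i(B)-m_{y_i^*}\|^2\le\chi$. Then, up to relabeling, any $\rho$-approximate $k$-means solution on the $e_i(\widehat B)$ differs from $y^*$ on a fraction at most*
$$32\rho(\chi+2\zeta)$$
*of the objects, provided every class of $y^*$ occupies a larger fraction than this.*

Here $\zeta$ is bounded by (4) and (5). The proof is in Appendix E.

## 4 Sharpness and Comparison

**Theorem 3 (Matching lower bound).** *There are absolute constants $c,\psi_0,\theta_0>0$ with the following property. Whenever $\psi\ge\psi_0$ and $\theta\le\theta_0$, there is a tie-free metric model with $V=1$, $k=2$, $\epsilon=0$ and a fixed rule with masses $1/2$, in which every population affinity lies in $[c/\psi,4/\psi]$ and*
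$$\Pr\big[\|T(\widehat B)-T(B)\|\ge\theta\big]\ge c.$$

Appendix F gives the construction. The model is uniformly well conditioned, so (2) shows that $\eta$ is also at least a constant multiple of $\theta$ on this event. The joint dependence of the graph and operator bounds on $R$, $\psi$ and $n$ is thus optimal.

**Proposition 3 (Size of the earlier spectral bound).** *With unit view weights, $\epsilon\le1$ and component sample sizes $m_{qc}\le n$, the operator bound $L_{B,\psi}C_{R,m,\psi}(\delta)$ in Corollary 4 of Anonymous (2026) is at least $8$.*

*Proof.* Let $d_x,d_y$ be the minimum row and column sums of that paper's limiting graph $B_\infty$. Its definitions give
$$L_{B,\psi}\ge\frac{8\|B_\infty\|^2\sqrt M}{d_x^2d_y},\qquad C_{R,m,\psi}^2\ge nV\sum_q\frac4{(a_{q,\psi}+\epsilon)^2}\sum_c\frac1{m_{qc}}.$$
Testing on constant vectors gives $\|B_\infty\|^2\ge d_xd_y$. Each row has norm at most $V$, so $d_x\le V\sqrt M$. Hence $L_{B,\psi}\ge8/V$. The smallest raw block norm satisfies $a_{q,\psi}\le\sqrt{k_q}$, so $C_{R,m,\psi}\ge V$. □

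**General partitions need a logarithm.** Theorem 1 does not follow from independence and small cells alone, as the standard Cayley-graph example shows (Alon & Roichman, 1994). Partition the $n=2^m$ points of $\mathbb F_2^m$ into $\psi=n/2$ pairs $\{x,x+w_r\}$, with $w_r\ne0$ uniform. If $R<m$, some nontrivial character $f$ equals $1$ on every $w_r$. Then $f^\top\widehat Kf=2n$, while $f^\top(\mathbb E\widehat K)f\le n$. So $\psi\|\widehat K-\mathbb E\widehat K\|_\square\ge1/2$ for all $R\le\log_2\psi$.

## 5 Conclusion

Distribution fusion can reuse its sample and its reference bank in all three stages. For a fixed number of clusters, it then attains the rate $R^{-1/2}+(\psi/n)^{1/2}$, which is already the worst-case rate when the components are given in advance. The optimal dependence on $k$, $V$ and the confidence level remains open.

## A Limitations

We assume i.i.d. objects and exclude distance ties, so discrete views are not covered. The graph bound is an average over rows. It complements the earlier entrywise bound, which allows ties and an arbitrary reference pool, and does not imply it.

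In setting (c), the population decomposition depends on the discovered components and need not be the ground truth. Corollary 2 accordingly assumes that the population embedding separates the classes. Constants are not optimized, and we do not claim numerically useful bounds at $R=100$.

## B Standard Inequalities

Throughout, $s$ is a positive integer, $\varepsilon_j$ are independent uniform signs, and $\Gamma_j$ are independent standard Gaussians.

**(F1)** A sum $Z=\sum_jZ_j$ of independent $[0,1]$ variables satisfies $\|Z\|_{L^s}\le\mathbb EZ+s$. Indeed,
$$\mathbb EZ^s\le\sum_j\mathbb EZ_j\,\mathbb E(1+Z-Z_j)^{s-1}\le\mathbb EZ\;\mathbb E(1+Z)^{s-1},$$
and the claim follows by induction.

**(F2)** For independent random vectors $Z_j$ in a finite-dimensional normed space,
$$\Big\|\,\big\|\textstyle\sum_j(Z_j-\mathbb EZ_j)\big\|\,\Big\|_{L^s}\le C\sqrt s\,\Big\|\,\mathbb E_\Gamma\big\|\textstyle\sum_j\Gamma_jZ_j\big\|\,\Big\|_{L^s}.$$
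This combines symmetrization, the Kahane–Khintchine inequality and the comparison of signs with Gaussians (Ledoux & Talagrand, 1991, Chapters 4 and 6). In particular, for $s\ge2$, the centered mean of $N$ i.i.d. real variables of $L^s$ norm at most $b$ has $L^s$ norm at most $Cb\sqrt{s/N}$.

**(F3)** A U-statistic of order $\psi$ on $N$ i.i.d. observations is an average, over permutations, of means of $\lfloor N/\psi\rfloor$ i.i.d. copies of its kernel (Hoeffding, 1963).

**(F4)** If $|F_l(u)-F_l(u')|\le\|G_l(u)-G_l(u')\|$ for all $u,u'$, with $G_l$ vector-valued, then (Maurer, 2016)
$$\mathbb E\sup_u\sum_l\varepsilon_lF_l(u)\le\sqrt2\,\mathbb E\sup_u\sum_{l,c}\varepsilon_{lc}G_l(u)_c.$$

We also use the bounded-differences inequality (McDiarmid, 1989) and three results from Vershynin (2018):

- *Grothendieck's inequality.* For vectors of norm at most $1$, $\sum_{i,l} E_{il}\langle u_i,v_l\rangle\le2n^2\|E\|_\square$.
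- *Sudakov–Fernique.* A centered Gaussian process with larger increment variances has a larger expected supremum.
- *VC bound.* A class of VC dimension $d_0$ has Rademacher complexity at most $C\sqrt{d_0/n}$.

## C Proof for Stage-I Representation

Write $P_n$ for the empirical measure and drop the index $q$. Recall that $\|\widetilde\phi\|\le\sqrt2$. Each random quantity bounded below changes by at most $2\sqrt2/n$ when one object is replaced. It therefore exceeds its mean by more than $2\sqrt{\log(1/\delta)/n}$ with probability at most $\delta$.

**Setting (a).** Here $\Delta$ is the norm of a centered mean of i.i.d. Hilbert-space vectors of norm at most $\sqrt2$. Hence $\mathbb E\Delta\le\sqrt{2/n}$.

**Setting (b).** We have
$$\Delta\le\sqrt k\,\sup_{A,\ \|w\|\le1}(P_n-P)\big[\mathbb I_A\langle w,\widetilde\phi\rangle\big],$$
where $A$ ranges over the class. Multiplication is $\sqrt3$-Lipschitz on $[0,1]\times[-\sqrt2,\sqrt2]$. Symmetrization and (F4) bound the mean of the supremum by $C(\sqrt{d_0/n}+1/\sqrt n)$.

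**Setting (c).** Fix the number of parts $k'\le k$. Let $\mathcal Z$ be the convex set of tuples $(\int g_c\widetilde\phi\,dP)_{c\le k'}$, where $g$ ranges over all simplex-valued measurable maps. Its support function at $w=(w_c)_c$ is $P\max_c\langle w_c,\widetilde\phi\rangle$.

For any partition of $[n]$, the empirical tuple $z=(n^{-1}\sum_{l\in C_c}\widetilde\phi(X_l))_c$ satisfies $\langle w,z\rangle\le P_n\max_c\langle w_c,\widetilde\phi\rangle$. The dual formula for the distance to a convex set gives
$$\operatorname{dist}(z,\mathcal Z)\le\Xi:=\sup_{\|w\|\le1}(P_n-P)\max_c\langle w_c,\widetilde\phi\rangle.$$
The right side does not depend on the partition. The maximum of the coordinates is $1$-Lipschitz, so symmetrization and (F4) give
$$\mathbb E\Xi\le\frac{2\sqrt2}n\,\mathbb E\Big(\sum_c\Big\|\sum_l\varepsilon_{lc}\widetilde\phi(X_l)\Big\|^2\Big)^{1/2}\le4\sqrt{k/n}.$$

Take a union bound over $k'\le k$, and choose $g$ whose tuple is within $\Xi+n^{-1/2}$ of $z$. Mixing $g$ with an arbitrarily small multiple of the uniform rule makes all masses positive. □

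## D Proof of Cut-Norm Concentration

Fix $p,q$ and drop the superscripts. Let $s=\lceil\log(3/\delta)\rceil\ge2$. For $i\ne l$, define
$$A_{rj}(i,l;z)=\mathbb I[i,l\notin I_r]\prod_{w\in I_r\setminus\{j\}}\mathbb I[X_w\notin N_p(X_i,z)\cup N_q(X_l,z)].$$
We pass from $\widehat K$ to $K$ through two matrices with zero diagonal:
$$K^\circ_{il}=\frac1R\sum_r\sum_{j\in I_r}A_{rj}(i,l;X_j),\qquad \check K_{il}=\frac1R\sum_r\sum_{j\in I_r}\int A_{rj}(i,l;z)\,dP(z).$$

### D.1 Removing coincident indices

In one partition and one view, each object activates at most one reference, and each reference activates only itself. So for each $r$, the terms of (1) with $i=l$ sum to at most $n$. The same holds for the terms with $i\in I_r$, and for those with $l\in I_r$. Hence
$$\psi\|\widehat K-K^\circ\|_\square\le3\psi/n\le3\theta.\tag{7}$$

### D.2 Signed decoupling

Attach independent variables $\alpha_w,\beta_w$ to every $w\in[n]$. Each equals $1$ with probability $1/3$ and $-1/2$ otherwise, so it has mean $0$ and mean absolute value $2/3$. Let $\sigma_w=\mathbb I[\alpha_w=\beta_w=1]$.

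For $j\in I_r$, define $u_{rj}(z),v_{rj}(z)\in[-1,1]^n$ by
$$u_{rj}(z)_i=(1-\sigma_i)\,\mathbb I[i\notin I_r]\prod_{\substack{w\in I_r\setminus\{j\}\\X_w\in N_p(X_i,z)}}\alpha_w,\qquad v_{rj}(z)_l=(1-\sigma_l)\,\mathbb I[l\notin I_r]\prod_{\substack{w\in I_r\setminus\{j\}\\X_w\in N_q(X_l,z)}}\beta_w.$$
Suppose $i\ne l$ and both lie outside $I_r$. Then $i,l,j$ and the indices $w$ are all distinct, and the two products have joint mean zero unless both are empty. With $c_0=\frac19(\frac89)^2$, this gives the identity
$$\mathbb E_{\alpha,\beta}\big[\sigma_j\,u_{rj}(z)_i\,v_{rj}(z)_l\big]=c_0A_{rj}(i,l;z)\qquad(i\ne l).\tag{8}$$

Set
$$Q_j(z)=\frac{\sigma_j}{c_0R}\sum_{r:\,j\in I_r}u_{rj}(z)v_{rj}(z)^\top,\qquad Q=\sum_j\Big(Q_j(X_j)-\int Q_j\,dP\Big).$$
By (8), $K^\circ-\check K$ is the off-diagonal part of $\mathbb E_{\alpha,\beta}Q$. Deleting the diagonal at most doubles $\|\cdot\|_\square$, because
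$$\sum_i|E_{ii}|=\mathbb E\sum_{i,l}\varepsilon_iE_{il}\,\varepsilon_l\operatorname{sign}(E_{ll})\le n^2\|E\|_\square.$$

Now condition on the bank, the multipliers and all $X_w$ with $\sigma_w=0$. *This determines every function $Q_j(\cdot)$*, since an object with $\sigma_w=1$ has a zero row and column and contributes the factor $1$ to every product. The remaining objects are still i.i.d. with law $P$, so $Q$ is conditionally a sum of independent centered matrices. Jensen's inequality and (F2) yield
$$\big\|\,\|K^\circ-\check K\|_\square\big\|_{L^s}\le C\sqrt s\,\Big\|\,\mathbb E_\Gamma\big\|\textstyle\sum_j\Gamma_jQ_j(X_j)\big\|_\square\Big\|_{L^s}.\tag{9}$$

### D.3 Gaussian comparison

In this subsection, $u_{rj}$ and $v_{rj}$ are evaluated at $z=X_j$. Put
$$m_j=|\{r:j\in I_r\}|,\qquad U_{rj}=\frac{\max(\|u_{rj}\|_1,\|v_{rj}\|_1)}n.$$
For $f,h\in[-1,1]^n$, write $F_{rj}=f^\top u_{rj}/n$ and $H_{rj}=h^\top v_{rj}/n$. Both are bounded in absolute value by $U_{rj}$. For a second pair $f',h'$, Cauchy–Schwarz gives
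$$\Big(\sum_{r:\,j\in I_r}(F_{rj}H_{rj}-F'_{rj}H'_{rj})\Big)^2\le2m_j\sum_{r:\,j\in I_r}U_{rj}^2\big[(F_{rj}-F'_{rj})^2+(H_{rj}-H'_{rj})^2\big].$$

By Sudakov–Fernique, the process $\sum_j\Gamma_j\sigma_j\sum_{r:j\in I_r}F_{rj}H_{rj}$ therefore has expected supremum at most that of
$$\sum_r\sum_{j\in I_r}\sqrt{2m_j}\,U_{rj}\,(\Gamma_{rj}F_{rj}+\Gamma'_{rj}H_{rj}).$$
The supremum over $f$ of the first part is $n^{-1}\sum_i|\sum_{r,j}\sqrt{2m_j}\,U_{rj}\Gamma_{rj}(u_{rj})_i|$. Since $n^{-1}\|u_{rj}\|^2\le U_{rj}$, its mean is at most $(2\sum_{r,j}m_jU_{rj}^3)^{1/2}$. The second part is bounded in the same way. Thus
$$\mathbb E_\Gamma\Big\|\sum_j\Gamma_jQ_j(X_j)\Big\|_\square\le\frac CR\Big(\sum_r\sum_{j\in I_r}m_jU_{rj}^3\Big)^{1/2}.\tag{10}$$

To bound $U_{rj}$, condition on the bank and on $X_j$. The variables $\tau_w=P\{x:d_p(x,X_j)<d_p(X_w,X_j)\}$, $w\ne j$, are then i.i.d. uniform. Moreover, $\tau_w<\tau_i$ implies $X_w\in N_p(X_i,X_j)$. Hence
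$$\|u_{rj}\|_1\le\sum_{i\notin I_r}\varphi(\tau_i),\qquad\varphi(t)=\prod_{w\in I_r\setminus\{j\}:\ \tau_w<t}|\alpha_w|.$$
The function $\varphi$ is nonincreasing, takes values in $[0,1]$, and has $\mathbb E\varphi(t)=(1-t/3)^{\psi-1}$. For any integer $b\ge1$, the inequality $\prod_{a\le b}\varphi(t_a)\le\varphi(\max_at_a)$ gives
$$\mathbb E\Big(\int_0^1\varphi\Big)^b\le\int_0^1bt^{b-1}(1-t/3)^{\psi-1}dt\le\frac{3^b\,b!}{\psi^b}.$$
Applying (F1) conditionally on $\varphi$ shows that $\|u_{rj}\|_1/n$ has $L^b$ norm at most $3b/\psi+b/n\le4b/\psi$. The same holds for $v_{rj}$. So $\|U_{rj}\|_{L^{3s}}\le24s/\psi$, conditionally on any bank.

Given $I_r$ and $j\in I_r$, the variable $m_j-1$ is binomial with parameters $R-1$ and $\psi/n$. Minkowski's inequality and (F1) now give
$$\Big\|\sum_r\sum_{j\in I_r}m_jU_{rj}^3\Big\|_{L^s}\le\Big(\frac{24s}\psi\Big)^3R\psi\Big(1+\frac{R\psi}n+s\Big)\le\frac{Cs^4R^2\theta^2}{\psi^2}.$$
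Combine this with (9), (10) and Markov's inequality. With probability at least $1-e^{-s}$,
$$\psi\|K^\circ-\check K\|_\square\le Cs^{5/2}\theta.\tag{11}$$

### D.4 Averaging the remaining references

Fix $i\ne l$, condition on $X_i=x$ and $X_l=y$, and fix $z$. Let $Y(I_r)=\sum_{j\in I_r}A_{rj}(i,l;z)$, and write $t=t(x,y,z)$. For a fixed $\psi$-set $I$ avoiding $i$ and $l$,
$$\mathbb EY(I)=\mu:=\psi(1-t)^{\psi-1},\qquad\|Y(I)\|_{L^s}\le b_z:=\psi(1-t)^{(\psi-1)/s}.$$

Let $\bar Y$ be the average of $Y(I)$ over all such sets. It is a U-statistic on $n-2$ objects. Given the data, the $Y(I_r)$ are i.i.d. with mean $\varrho\bar Y$, where $\varrho=\Pr[i,l\notin I_r]\ge1-2\psi/n$. Also $\lfloor(n-2)/\psi\rfloor\ge n/(4\psi)$ and $\mu\le b_z$. By (F2) and (F3),
$$\Big\|\frac1R\sum_rY(I_r)-\mu\Big\|_{L^s}\le Cb_z\sqrt{\frac sR}+Cb_z\sqrt{\frac{s\psi}n}+\frac{2\psi}n\mu\le C\sqrt s\,\theta\,b_z.$$
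Integrating over $z$ and writing $E_{il}=\check K_{il}-K_{il}$, we obtain
$$\mathbb E\big[|E_{il}|^s\mid X_i,X_l\big]\le(C\sqrt s\,\theta\,G_{il})^s,\qquad G_{il}=\int b_z\,dP(z).\tag{12}$$

Lemma 1 with $b=(\psi-1)/s$ gives $G_{il}\le s$ and $\mathbb E[G_{il}\mid X_i]\le2s^2/\psi$. Put $\bar G=n^{-2}\sum_{i\ne l}G_{il}$. Applying (F1) to $\sum_{l\ne i}G_{il}/s$ given $X_i$ shows that $\|\bar G\|_{L^s}\le3s^2/\psi$.

By (12), $E_{il}=0$ almost surely where $G_{il}=0$. Omitting those terms, Hölder's inequality gives
$$\frac1{n^2}\sum_{i\ne l}|E_{il}|\le\bar G^{\,1-1/s}\Big(\frac1{n^2}\sum_{i\ne l}|E_{il}|^sG_{il}^{1-s}\Big)^{1/s}.$$
The expression in parentheses has mean at most $(C\sqrt s\,\theta)^s\cdot2s^2/\psi$, again by (12). Apply Markov's inequality to both factors, and add at most $1/n$ for the diagonal of $K$. With probability at least $1-2e^{-s}$,
$$\psi\|\check K-K\|_\square\le Cs^{5/2}\theta.\tag{13}$$
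Adding (7), (11) and (13) proves Theorem 1. □

## E Proofs for Stage-III Clustering

### E.1 Proof of Proposition 2

Superscripts $0$ and $1$ indicate the graph. Every block has at most $k$ entries, so
$$\frac1n\sum_i\|b_i^1-b_i^0\|_1\le V^2\sqrt k\,\eta=\xi d_*.$$

**Operator.** The map $b\mapsto bb^\top/\|b\|_1$, extended by $0$ at the origin, is continuous on the nonnegative orthant. Away from the origin, its derivative in direction $u$ is
$$\frac{ub^\top+bu^\top}{\|b\|_1}-\frac{(\mathbf 1^\top u)\,bb^\top}{\|b\|_1^2},$$
which has norm at most $3\|u\|_1$. Hence $\|W^1-W^0\|\le3\xi d_*$.

Let $J=(D^1)^{1/2}(D^0)^{-1/2}$. The diagonal entries of $J^2$ lie in $[1-\xi,1+\xi]$. Since $\xi\le1/2$, both $\|J-I\|$ and $\|J^{-1}-I\|$ are at most $\xi$. From $JT^1J=(D^0)^{-1/2}W^1(D^0)^{-1/2}$ and $\|T^1\|\le1$, we get
$$\|T^1-T^0\|\le\|T^1-JT^1J\|+\|JT^1J-T^0\|\le3\xi+3\xi.$$

**Subspace.** The Davis–Kahan theorem (1970) and Weyl's inequality give $\|\Pi^1-\Pi^0\|\le2\|T^1-T^0\|/\gamma$. This proves (3).

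**Embedding.** Put $x_i^j=\Pi^j(D^j)^{-1/2}b_i^j$. Since $\gamma>0$, the range of $\Pi^0$ contains $(D^0)^{1/2}\mathbf 1$. Projecting onto that vector gives
$$\|x_i^0\|\ge\|b_i^0\|_1/\sqrt{\operatorname{tr}D^0},\qquad\operatorname{tr}D^0\le V^2\sqrt k.$$
Also,
$$x_i^1-x_i^0=\Pi^1(D^1)^{-1/2}(b_i^1-b_i^0)+(\Pi^1J^{-1}-\Pi^0)(D^0)^{-1/2}b_i^0.$$
Therefore
$$\|e_i^1-e_i^0\|\le\frac{2\|x_i^1-x_i^0\|}{\|x_i^0\|}\le\frac{2Vk^{1/4}}{\sqrt{d_*}}\Big(\sqrt2\,\frac{\|b_i^1-b_i^0\|_1}{\|b_i^0\|_1}+\frac{12\xi}\gamma+\xi\Big).$$
Averaging over $i$, with $\|b_i^0\|_1\ge1/2$ and $d_*,\gamma\le1$, proves (4). □

### E.2 Proof of Corollary 2

Since $\|e_i(\widehat B)-e_i(B)\|\le2$, the centers $m_c$ have mean squared cost at most $\chi'=2\chi+4\zeta$ on the computed embedding. The returned labels $\widehat y$ and centers $\widehat m_c$ have cost at most $\rho\chi'$. Hence
$$\frac1n\sum_i\|\widehat m_{\widehat y_i}-m_{y_i^*}\|^2\le4\rho\chi'.$$

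Call $i$ good if this distance is below $1/2$. At most a fraction $16\rho\chi'$ of the objects are not good, so every class contains a good object. Good objects from different classes receive different labels. As there are only $k$ labels, $\widehat y$ agrees with a permutation of $y^*$ on all good objects. □

## F Proof of the Lower Bound

The construction uses rare *hub* objects. A single hub among the references changes a constant fraction of the cells, so the population graph is sensitive to the hub frequency. The references reveal that frequency only to relative accuracy $\theta$.

### F.1 The model

For $\mu\in[1,3]$, an object drawn from $P_\mu$ has three independent coordinates:

- a uniform position on $\mathbb R/\mathbb Z$;
- a uniform label in $\{1,2\}$, which is its component under the fixed rule;
- a hub flag, which is on with probability $\mu/\psi$.

Its *type* is $0$ if it is a hub, and its label otherwise. The distance between distinct objects is $4+\ell$ plus the arc distance between their positions, where $\ell$ depends on their types:

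| Types | $0,0$ | $0,2$ | both nonzero | $0,1$ |
|---|---|---|---|---|
| $\ell$ | 0 | 1 | 2 | 3 |

All nonzero distances lie in $[4,7.5]$, so this is a metric. It has no ties. We prove Theorem 3 for $P_1$.

### F.2 The population operator depends on $\mu$

Let $F_b(u,u')$ be $\psi$ times the probability that independent objects of types $u,u'$ share a cell, given that exactly $b$ references are hubs. It is symmetric and does not depend on $\mu$.

By rotation invariance, the affinity of a type-$u$ query to component $c$ equals $A_\mu(u,c)/\psi$, where
$$A_\mu(u,c)=\sum_bp_\mu(b)\Big[\Big(1-\frac\mu\psi\Big)F_b(u,c)+\frac\mu\psi F_b(u,0)\Big]\tag{14}$$
and $p_\mu$ is the $\mathrm{Bin}(\psi,\mu/\psi)$ mass function. Lemma 1 gives $A_\mu\le4$.

For $\mu\in[1,2]$ and $\psi\ge6$, we have $p_\mu(b)\le C(2/3)^bp_3(b)$ and $|\partial_\mu\log p_\mu(b)|\le b+2$. Comparing with $A_3\le4$, the $b$th term of (14) and its $\mu$-derivative are bounded in absolute value by $C(1+b)(2/3)^b$, uniformly in $\psi$. We may therefore let $\psi\to\infty$ term by term in $C^1[1,2]$.

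For fixed $b$ and $u\ne0$, the bound $A_3(0,u)\le4$ also shows that $F_b(u,0)=F_b(0,u)$ stays bounded. The hub-target terms in (14) thus vanish in the limit for $u\ne0$.

**No hub among the references.** Non-hubs see the ordinary circle. So for $u,c\in\{1,2\}$,
$$F_0(u,c)=\beta_\psi:=\psi^2\iint_{[-1/2,1/2]^2}\big(1-|N(x,0)\cup N(y,0)|\big)^{\psi-1}dx\,dy,$$
where $N$ is taken in the circle metric. The length in the integrand is at least $2\max(|x|,|y|)$ and is homogeneous of degree one near the origin. Rescaling by $\psi$ and dominated convergence give $\beta_\psi\to\beta\in(0,\infty)$.

A hub query activates the nearest type-2 reference whenever there is one. Hence $F_0(0,c)\ge\beta_\psi/2$. Since $p_\mu(0)$ is bounded below, all entries of $A_\mu$ are bounded below by an absolute constant for large $\psi$.

**A fixed number $b\ge1$ of hubs.** The radius of a type-2 reference is now set by a hub, so its cell contains no other non-hub. A type-1 object is covered exactly when it is covered in the circle partition of the $\psi-b$ non-hub references and its center has type 1. Thus
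$$F_b(1,1)=\frac{\psi\,\beta_{\psi-b}}{2(\psi-b)}\to\frac\beta2.$$

The nearest reference of a type-2 object is a hub, so $F_b(1,2)=F_b(2,1)=0$. Such an object is covered only if $b=1$ and no type-2 reference is closer to the hub. Hence
$$F_b(2,2)\le\psi\int_0^{1/2}8r(1-r)^{\psi-1}dr\to0.$$

It follows that, in $C^1[1,2]$,
$$A_\mu(1,\cdot)\to\beta\Big(\frac{1+e^{-\mu}}2,\ e^{-\mu}\Big),\qquad A_\mu(2,\cdot)\to\beta e^{-\mu}(1,1).$$

Let $T(\mu,w)$ be the population operator when the queries have type frequencies $w=(w_0,w_1,w_2)$. It is a smooth function of $w$ and of the entries of $A_\mu$. These entries stay in a compact subset of $(0,\infty)$ and have bounded derivatives. In particular, $T$ is uniformly Lipschitz in $w$, and the hub rows contribute $O(w_0)$ to $\partial_\mu T$.

At $w^*=(0,\frac12,\frac12)$, the limiting ratio of the two column means is
$$\frac{\cos\vartheta+2^{-1/2}}{\sin\vartheta+2^{-1/2}},\qquad\tan\vartheta=\frac2{1+e^\mu},$$
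which has nonzero derivative in $\mu$. Since $T$ fixes $D^{1/2}\mathbf 1$, this ratio equals $(T_{12}/(1-T_{11}))^2$. So some entry of $\partial_\mu T(1,w^*)$ has a nonzero limit.

By uniform convergence and continuity, there is an absolute $c_1\in(0,1)$ such that, for all large $\psi$,
$$\|T(\mu,w)-T(1,w)\|\ge c_1(\mu-1)\quad\text{if }1\le\mu\le1+c_1\text{ and }\|w-w^*\|\le c_1.\tag{15}$$

### F.3 Change of measure

Let $L$ be a large absolute constant, chosen below, and put $\mu=1+L\theta$. We take $\psi_0\ge24L$ sufficiently large and $\theta_0\le c_1/L$ sufficiently small.

Couple $X\sim P_1^n$ and $X'\sim P_\mu^n$ object by object, so that they differ only in the hub flag, with probability $L\theta/\psi$. Let $X''$ equal $X'$ on $\bigcup_rI_r$ and $X$ elsewhere. All three samples have the same component sets.

The runs on $X'$ and $X''$ have identical references. Their kernel matrices therefore differ only in the rows and columns indexed by $\mathcal J=\{l:X_l'\ne X_l''\}$, and $\mathbb E|\mathcal J|\le nL\theta/\psi$.

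Condition on the bank and on $(X'_l,X''_l)$ for some $l\in\mathcal J$. The references have law $P_\mu$, and every other object has a law bounded by $2P_\mu$. By Lemma 1, row $l$ of either matrix has expected sum at most $2+4n/\psi\le6n/\psi$, where the $2$ accounts for $l$ and the center of its cell. Therefore
$$\mathbb E\,\psi\|\widehat K(X'')-\widehat K(X')\|_\square\le24L\theta/\psi\le\theta.$$
The type frequencies $w',w''$ of the two samples likewise satisfy $\mathbb E\|w'-w''\|\le\theta$.

Apply Theorem 1, Proposition 1 and the bound on $\bar\kappa$ to $X'$. Inequality (6) is deterministic, so it also holds with $\widehat K(X'')$ in place of $\widehat K(X')$. Since $n\ge\psi\ge\psi_0$, with probability at least $0.9$ we have $\pi_*\ge1/3$ and $\|w''-w^*\|\le c_1$. On that event $\omega_a=0$ for an absolute $a$, and the population column means are bounded below.

By (2), Markov's inequality and the Lipschitz property in $w$, with probability at least $1/2$ these conditions hold together with
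$$\|T(\widehat B(X''))-T(\mu,w'')\|\le C_2\theta,$$
where $C_2$ does not depend on $L$. Choose $L=(C_2+1)/c_1$. Then (15) shows that the event
$$\mathcal E=\{\|T(\widehat B)-T(1,w)\|\ge\theta\}$$
has probability at least $1/2$ under the joint law $\mathbb Q$ of the bank and $X''$.

Let $\mathbb P$ be the joint law of the bank and $X$. Given the bank, $\mathbb Q$ changes the laws of at most $\min(R\psi,n)\le2\psi/\theta^2$ objects. For each of them, the chi-square divergence is
$$\frac{(L\theta/\psi)^2}{\psi^{-1}(1-\psi^{-1})}\le\frac{2L^2\theta^2}\psi.$$
Hence $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^{4L^2}$. Cauchy–Schwarz gives
$$\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)^2e^{-4L^2}\ge\tfrac14e^{-4L^2}.$$
Under $\mathbb P$ we have $T(1,w)=T(B)$, which proves Theorem 3. □
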